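\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{A short proof of the PID tracking bound for\\ second-order nonlinear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhao and Yuan on PID control of second-order stochastic systems whose coefficients are smooth and globally Lipschitz and whose drift is strongly monotone in the input. For diagonal gains in an explicit region, the theorem bounds the mean-square tracking error, provided that the reference and the disturbance have bounded first derivatives and the noise is bounded along the reference. The original proof mollifies two signals and carries derivatives up to order three. Here the state is compared with the rest point at the current value of the reference, so that no smoothing is needed and one application of It\^o's formula suffices. One of the three original conditions on the gains turns out to be unnecessary. When the reference also has a bounded second derivative, the high-gain steady-state and transient estimates follow from the same calculation by rescaling time.
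\end{abstract}

\section{Introduction}
Proportional-integral-derivative (PID) feedback needs very little information about the plant, and this is one reason for its wide use \cite{AH}. A theory of PID should therefore say which gains work for a whole class of uncertain plants, and how large the remaining error is.

For constant setpoints, Zhao and Guo found explicit stabilizing gains for second-order nonlinear plants, first in the affine case \cite{ZG17} and then in the non-affine case \cite{ZG22}. Zhang, Zhao and Guo \cite{ZZG} added noise that vanishes at the setpoint. Zhao and Yuan \cite{ZY} then allowed a time-varying reference, a time-varying disturbance and persistent noise. Their main theorem bounds the tracking error by a decaying term plus a multiple of the noise intensity and of the rates of change of the two signals. The signals themselves may be unbounded, and only one derivative of each is assumed.

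Among later works, Qu and Zhao \cite{QZ} treat arbitrary relative degree, with scalar gains subject to a different condition. Their theorems concern constant setpoints, and an extension to bounded time-varying references is stated in a remark. Zhao \cite{Z26} determines the exact region of scalar gains for deterministic setpoint regulation with at least two channels. These results do not contain the tracking theorem of \cite{ZY}, and the proof in \cite{ZY} is the only one known to us.\footnote{All comparisons and theorem numbers refer to the arXiv text of \cite{ZY}. Of what appears to be a later journal version, announced in 2024, we have seen only a summary.}

Much of that proof deals with one obstacle. The reference $r$ is only $C^1$, so neither its velocity nor the balancing input along $(r,\dot r)$ need be differentiable. Zhao and Yuan therefore mollify $r$, solve for the corresponding input, mollify that input as well, and estimate five remainder terms. We avoid the obstacle by leaving $\dot r$ out of the error coordinates. The desired bound already permits an error of order $\sup|\dot r|$, so the state may be compared with $(r,0)$ instead of $(r,\dot r)$.

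The paper contributes the following.
\begin{itemize}
\item The main theorem of \cite{ZY} is proved under its original assumptions, with one auxiliary function and no smoothing.
\item The algebraic part is reduced to one identity, the Routh--Hurwitz test for a cubic, and one Cauchy--Schwarz inequality. This removes the restriction in \cite{ZY} on the condition number of the integral gain.
\item If $\ddot r$ is also bounded, the other two theorems of \cite{ZY} follow with no further Lyapunov computation.
\end{itemize}

Several ingredients are borrowed. The Lyapunov function is that of \cite{ZG22}, in the matrix form of \cite{ZY}. For a constant setpoint, our coordinates and the direct use of the Lipschitz bounds are as in \cite{QZ}, which builds on \cite{ZG22,ZZG}. Deducing positivity of a quadratic form from stability goes back to Lyapunov, and \cite{QZ} does so in higher relative degree. Comparison with a frozen equilibrium is the classical method for slowly varying systems \cite[Section 9.6]{Kh}; no slowness is needed here because all the estimates are global. Time rescaling is standard in high-gain control.

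Section 2 sets up the problem and Section 3 states the results. Section 4 proves them, Section 5 concludes, and the Appendix verifies the only lemma.

\section{Problem Formulation}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\E$ for expectation. The extreme eigenvalues of a symmetric matrix $S$ are $\lambda_{\min}(S)$ and $\lambda_{\max}(S)$. For a function $h$ on $[0,\infty)$, put $|h|_\infty=\sup_{t\ge0}|h(t)|$.

\subsection{The control systems}
The plant is
\begin{equation}\label{sys}
\dd x_1=x_2\,\dd t,\qquad
\dd x_2=[f(x_1,x_2,u)+d(t)]\,\dd t+g(x_1,x_2)\,\dd B_t .
\end{equation}
Here $x_1,x_2,u\in\R^n$, the maps $f:\R^{3n}\to\R^n$ and $g:\R^{2n}\to\R^n$ are $C^1$, $B$ is a scalar standard Brownian motion, and the initial state is any point of $\R^{2n}$. Given a reference $r$, the loop is closed by
\begin{equation}\label{pid}
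u(t)=K_pe(t)+K_i\int_0^te(s)\,\dd s+K_d\dot e(t),\qquad e=r-x_1,
\end{equation}
with $n\times n$ gain matrices $K_p,K_i,K_d$.

\subsection{Assumptions}
\textbf{Assumption 1.} There are positive constants $L_1,L_2,N_1,N_2,\underline b,\bar b$ such that, at every point, for $j=1,2$ and all $\xi\in\R^n$,
\[
\Big\|\frac{\partial f}{\partial x_j}\Big\|\le L_j,\qquad
\Big\|\frac{\partial g}{\partial x_j}\Big\|\le N_j,\qquad
\Big\|\frac{\partial f}{\partial u}\Big\|\le\bar b,\qquad
\xi^\top\frac{\partial f}{\partial u}\,\xi\ge\underline b|\xi|^2 .
\]

\noindent\textbf{Assumption 2.} The signals $r,d:[0,\infty)\to\R^n$ are $C^1$, and $|\dot r|_\infty$ and $|\dot d|_\infty$ are finite.

\medskip
\noindent\textbf{Assumption 3.} $|g(r,\dot r)|_\infty<\infty$.

\begin{remark}
In \cite{ZY} the condition on the input is $\underline bI_n\le\partial f/\partial u\le\bar bI_n$, in the order of symmetric matrices. This implies the last two inequalities of Assumption 1. The assumptions are otherwise identical.
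\end{remark}

\section{The main results}
\subsection{PID Parameter Design}
\textbf{Stability Region.} We take $K_p,K_i,K_d$ diagonal and positive definite, with
\begin{equation}\label{gain}
\begin{split}
\lambda_{\min}(K_p^2-2K_iK_d)&>\bar k+N_1^2\|K_d\|/\underline b,\\
\lambda_{\min}(K_d^2-K_p/\underline b)&>\bar k+N_2^2\|K_d\|/\underline b,
\end{split}
\end{equation}
where $\bar k=(L_1+L_2)(\|K_p\|+\|K_d\|)/\underline b$.

\begin{remark}
The region in \cite{ZY} is defined by \eqref{gain} and the further condition $\lambda_{\min}(K_i)>\lambda_{\max}(K_i)/\sqrt2$, which we do not need.
\end{remark}

\subsection{Bounded tracking error}
The following is Theorem 1 of \cite{ZY}, on this larger region.

\begin{theorem}\label{th1}
Let Assumptions 1--3 hold and let the gains lie in the stability region. There are $c_1,c_2,\lambda>0$, depending only on the gains and the constants of Assumption 1, such that for every initial state and all $t\ge0$ the solution of \eqref{sys}--\eqref{pid} satisfies
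\begin{equation}\label{main}
\begin{split}
\E\big(|e(t)|+|\dot e(t)|\big)^2\le{}& c_1\big(|e(0)|+|\dot e(0)|+|u^*|\big)^2\ee^{-\lambda t}\\
&+c_2\big(|\dot r|_\infty+|\dot d|_\infty+|g(r,\dot r)|_\infty\big)^2,
\end{split}
\end{equation}
where $u^*$ is the unique solution of $f(r(0),\dot r(0),u^*)+d(0)=0$. If $r$ and $d$ are bounded, then also
\[
\sup_{t\ge0}\E\big(|x_1(t)|+|x_2(t)|+|u(t)|\big)^2<\infty .
\]
\end{theorem}

\subsection{Steady-state control performance}
For a smoother reference, the error can be made small by raising the gains.

\medskip
\noindent\textbf{Assumption 4.} The reference $r$ is $C^2$ and $|\ddot r|_\infty<\infty$.

\begin{theorem}\label{th2}
Let Assumptions 1--4 hold, fix $K_i,K_p,K_d$ in the stability region, and use the controller \eqref{pid} with the gains
\begin{equation}\label{high}
K_i/\epsilon^3,\qquad K_p/\epsilon^2,\qquad K_d/\epsilon,\qquad 0<\epsilon\le1 .
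\end{equation}
There are $c,\lambda>0$, depending only on $K_i,K_p,K_d$ and the constants of Assumption 1, such that for every initial state and all $t\ge0$,
\begin{equation}\label{eps}
\begin{split}
\E\big(|e(t)|^2+\epsilon^2|\dot e(t)|^2\big)\le{}&
c\big(|e(0)|^2+\epsilon^2|\dot e(0)|^2+\epsilon^4|u^*|^2\big)\ee^{-\lambda t/\epsilon}\\
&+c\big[\epsilon^3|g(r,\dot r)|_\infty^2+\epsilon^4|\ddot r|_\infty^2
+\epsilon^6(|\dot r|_\infty+|\dot d|_\infty)^2\big].
\end{split}
\end{equation}
\end{theorem}

Taking scalar gains and letting $t\to\infty$ gives Theorem 2 of \cite{ZY}, in which the last term carries $\epsilon^4$ instead of $\epsilon^6$.

\subsection{Transient control performance}
As in \cite{ZY}, fix $\omega>0$ and prescribe the transient $y^*=r+\eta$, where
\[
\ddot\eta+2\omega\dot\eta+\omega^2\eta=0,\qquad y^*(0)=x_1(0),\qquad \dot y^*(0)=x_2(0).
\]
For scalar gains, the next statement is Theorem 3 of \cite{ZY}.

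\begin{theorem}\label{th3}
In the setting of Theorem \ref{th2}, let the controller act on $E=y^*-x_1$ in place of $e$. Then there is a constant $c$, independent of $\epsilon\in(0,1]$, such that
\[
\sup_{t\ge0}\E|E(t)|^2\le c\,\epsilon^3,\qquad \sup_{t\ge0}\E|\dot E(t)|^2\le c\,\epsilon .
\]
\end{theorem}

\section{Proofs of the main results}
Throughout, $C$ denotes a constant that depends only on $K_i,K_p,K_d$ and the constants of Assumption 1. It may change from line to line.

We may assume $\underline b=1$. Indeed, multiply the input and the gains by $\underline b$, and replace $f$ by $f(x_1,x_2,u/\underline b)$. The state is unchanged, the pair $(\underline b,\bar b)$ becomes $(1,\bar b/\underline b)$, and both sides of \eqref{gain} are multiplied by $\underline b^2$.

For fixed $x_1,x_2$, Assumption 1 now shows that $\phi=f(x_1,x_2,\cdot)$ satisfies
\begin{equation}\label{mono}
h^\top[\phi(u+h)-\phi(u)]\ge|h|^2,\qquad |h|\le|\phi(u+h)-\phi(u)|\le\bar b|h| .
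\end{equation}
Each equation $\phi(u)=a$ has exactly one solution, because by \eqref{mono} the map $u\mapsto u-\bar b^{-2}(\phi(u)-a)$ is a contraction with constant $(1-\bar b^{-2})^{1/2}$.

For $Y=(y_0,y_1,y_2)\in\R^{3n}$, put $z=K_iy_0+K_py_1+K_dy_2$ and
\begin{align*}
V(Y)={}&y_0^\top K_iK_py_0+2y_0^\top K_iK_dy_1+y_1^\top\big(K_pK_d-\tfrac12K_i\big)y_1\\
&+y_2^\top\big(K_iy_0+K_py_1+\tfrac12K_dy_2\big),\\
Q(Y)={}&|K_iy_0|^2+y_1^\top(K_p^2-2K_iK_d)y_1+y_2^\top(K_d^2-K_p)y_2 .
\end{align*}
Let $\nabla_j$ denote the gradient in $y_j$.

\begin{lemma}\label{lem}
Let $\underline b=1$ and let the gains lie in the stability region. Then $V$ is positive definite, and
\begin{equation}\label{id}
\nabla_2V=z,\qquad y_1^\top\nabla_0V+y_2^\top\nabla_1V=|z|^2-Q .
\end{equation}
Moreover, for some $\gamma>0$ depending only on the gains and $L_1,L_2,N_1,N_2$,
\begin{equation}\label{gap}
Q-|z|\big(L_1|y_1|+L_2|y_2|\big)-\tfrac12\|K_d\|\big(N_1|y_1|+N_2|y_2|\big)^2\ge\gamma|Y|^2 .
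\end{equation}
\end{lemma}

The lemma is verified in the Appendix.

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.}
Let $M=|\dot r|_\infty+|\dot d|_\infty+|g(r,\dot r)|_\infty$.

\emph{Step 1: coordinates.} Let $v(t)$ be the input that cancels the drift when the plant is at rest at $r(t)$:
\[
f(r(t),0,v(t))+d(t)=0 .
\]
By the implicit function theorem $v$ is $C^1$. Since $\|(\partial f/\partial u)^{-1}\|\le1$, we have $|\dot v|\le L_1|\dot r|+|\dot d|$. Set
\[
y_0=K_i^{-1}v-\int_0^te(s)\,\dd s,\qquad y_1=x_1-r,\qquad y_2=x_2 .
\]
Then $u=v-z+K_d\dot r$, and
\begin{equation}\label{sde}
\dd y_0=(y_1+\delta_0)\,\dd t,\qquad \dd y_1=(y_2+\delta_1)\,\dd t,\qquad \dd y_2=F\,\dd t+G\,\dd B_t,
\end{equation}
where $\delta_0=K_i^{-1}\dot v$, $\delta_1=-\dot r$, $G=g(x_1,x_2)$ and
\[
F=\big[f(r,0,v-z)-f(r,0,v)\big]+\big[f(x_1,x_2,u)-f(r,0,v-z)\big].
\]
Apply \eqref{mono} with $h=-z$ to the first bracket. Apply the Lipschitz bounds to the second bracket and to $G-g(r,\dot r)$. This gives
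\begin{equation}\label{bds}
\begin{split}
z^\top F&\le-|z|^2+|z|\big(L_1|y_1|+L_2|y_2|+CM\big),\\
|G|&\le N_1|y_1|+N_2|y_2|+CM,\qquad |\delta_0|+|\delta_1|\le CM .
\end{split}
\end{equation}

\emph{Step 2: It\^o's formula.} By \eqref{sde} and \eqref{id}, $\dd V(Y)=\mathcal LV\,\dd t+z^\top G\,\dd B_t$, where
\[
\mathcal LV=|z|^2-Q+z^\top F+\tfrac12G^\top K_dG+\delta_0^\top\nabla_0V+\delta_1^\top\nabla_1V .
\]
Choose $\lambda>0$ with $\lambda V\le\frac\gamma2|Y|^2$. From \eqref{bds} and \eqref{gap},
\[
\mathcal LV\le-\gamma|Y|^2+CM|Y|+CM^2\le-\lambda V+CM^2 .
\]
The closed loop is a stochastic differential equation for $(\int_0^te\,\dd s,x_1,x_2)$ whose coefficients are continuous, and globally Lipschitz in the state uniformly in $t$. Such an equation has a unique global solution, with moments of every order bounded on finite intervals \cite[Chapter 2]{Mao}. Hence $\int z^\top G\,\dd B$ is a martingale, and $\E V$ is locally absolutely continuous with $\frac{\dd}{\dd t}\E V\le-\lambda\E V+CM^2$. Integrating, and using that $V$ is positive definite, we get
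\begin{equation}\label{Y}
\E|Y(t)|^2\le C|Y(0)|^2\ee^{-\lambda t}+CM^2 .
\end{equation}

\emph{Step 3: conclusion.} At $t=0$ we have $f(r,0,v)=-d=f(r,\dot r,u^*)$, so \eqref{mono} gives
\[
|v(0)-u^*|\le|f(r(0),\dot r(0),u^*)-f(r(0),0,u^*)|\le L_2M .
\]
Since $y_0(0)=K_i^{-1}v(0)$, $y_1=-e$ and $y_2=\dot r-\dot e$, it follows that
\[
|Y(0)|\le C\big(|e(0)|+|\dot e(0)|+|u^*|+M\big),\qquad |e|+|\dot e|\le2|Y|+M .
\]
Thus \eqref{Y} implies \eqref{main}. If $r$ and $d$ are bounded, then so is $v$, because $|v|\le|f(r,0,0)+d|$ by \eqref{mono}. In that case \eqref{Y} bounds $x_1=r+y_1$, $x_2=y_2$ and $u=v-z+K_d\dot r$ in mean square, uniformly in $t$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.}
First let $\epsilon=1$. Now that $\dot r$ is $C^1$, we can compare the state with $(r,\dot r)$. Redefine $v$ by $f(r,\dot r,v)+d=0$, so that
\begin{equation}\label{vdot}
v(0)=u^*,\qquad |\dot v|\le L_1|\dot r|+L_2|\ddot r|+|\dot d| .
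\end{equation}
Keep the formulas for $y_0$ and $y_1$, and take $y_2=x_2-\dot r$. Then $u=v-z$, and \eqref{sde} holds with $\delta_0=K_i^{-1}\dot v$, $\delta_1=0$, $G=g(x_1,x_2)$ and
\[
F=\big[f(r,\dot r,v-z)-f(r,\dot r,v)\big]+\big[f(x_1,x_2,u)-f(r,\dot r,u)\big]-\ddot r .
\]
So \eqref{bds} holds with $M=|\dot v|_\infty+|\ddot r|_\infty+|g(r,\dot r)|_\infty$. Step 2 applies unchanged and yields
\begin{equation}\label{one}
\E\big(|e(t)|^2+|\dot e(t)|^2\big)\le C\big(|e(0)|^2+|\dot e(0)|^2+|u^*|^2\big)\ee^{-\lambda t}+CM^2 .
\end{equation}

For general $\epsilon$, regard $x_1/\epsilon^2$, $x_2/\epsilon$, $r/\epsilon^2$, $u$ and $d$ as functions of $\tau=t/\epsilon$. They satisfy \eqref{sys}--\eqref{pid} with the fixed gains $K_i,K_p,K_d$, the Brownian motion $\epsilon^{-1/2}B_{\epsilon\tau}$, and the coefficients
\[
\tilde f(\xi_1,\xi_2,u)=f(\epsilon^2\xi_1,\epsilon\xi_2,u),\qquad
\tilde g(\xi_1,\xi_2)=\epsilon^{-1/2}g(\epsilon^2\xi_1,\epsilon\xi_2).
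\]
As $\epsilon\le1$, these obey Assumption 1 with the same constants. For the rescaled system, the error and its derivative are $e/\epsilon^2$ and $\dot e/\epsilon$, the function $v$ becomes $v(\epsilon\tau)$, and $M$ becomes
\[
\epsilon|\dot v|_\infty+|\ddot r|_\infty+\epsilon^{-1/2}|g(r,\dot r)|_\infty .
\]
Apply \eqref{one} to this system, multiply by $\epsilon^4$, and use \eqref{vdot}. The result is \eqref{eps}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.}
We have $\eta(t)=(a_0+a_1t)\ee^{-\omega t}$ with vectors $a_0,a_1$ independent of $\epsilon$, so $\eta,\dot\eta,\ddot\eta$ are bounded. Since $g$ is Lipschitz, Assumptions 2--4 hold with $y^*$ in place of $r$. Apply \eqref{eps} to this reference. Because $E(0)=\dot E(0)=0$, the right side is at most $c\,\epsilon^3$, with $c$ independent of $t$ and $\epsilon$. \hfill$\square$

\section{Conclusions}
Under Assumptions 1--3, the tracking theorem of Zhao and Yuan needs only the Lyapunov calculation for a constant setpoint. When the state is measured from the moving rest point, the motion of the reference and of the disturbance enters as a bounded additive term. The argument uses the global Lipschitz and monotonicity bounds, and we do not claim that the region \eqref{gain} is the largest possible. It would be interesting to find an analogue for systems with noise of the exact region in \cite{Z26}.

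\section{Appendix}
\textbf{Proof of Lemma \ref{lem}.}
\emph{Step 1: the identity.} The gains are diagonal, so $\nabla_2V=z$ and
\begin{align*}
\nabla_0V&=2K_iK_py_0+2K_iK_dy_1+K_iy_2,\\
\nabla_1V&=2K_iK_dy_0+(2K_pK_d-K_i)y_1+K_py_2 .
\end{align*}
Both sides of the second equation in \eqref{id} are therefore equal to
\[
2y_0^\top K_iK_py_1+2y_0^\top K_iK_dy_2+2y_1^\top K_pK_dy_2+2y_1^\top K_iK_dy_1+y_2^\top K_py_2 .
\]

\emph{Step 2: positivity.} The linear system $\dot Y=(y_1,y_2,-z)$ splits into $n$ channels. Each has a characteristic polynomial $s^3+k_ds^2+k_ps+k_i$, formed from the corresponding diagonal entries of the gains. By \eqref{gain}, $k_p^2>2k_ik_d$ and $k_d^2>k_p$. Multiplying these gives $k_pk_d>2k_i$. By the Routh--Hurwitz test, such a cubic with positive coefficients is stable when $k_pk_d>k_i$, so every solution tends to zero. Along solutions $\dot V=-Q$ by \eqref{id}, and $Q$ is positive definite by \eqref{gain}. Hence $V(Y(0))=\int_0^\infty Q(Y(t))\,\dd t>0$ whenever $Y(0)\ne0$.

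\emph{Step 3: the inequality.} Let $p=\|K_p\|$ and $q=\|K_d\|$. By \eqref{gain}, both $p^2$ and $q^2$ exceed $\bar k$, so $pq>\bar k$. Define $R\ge0$ by
\[
R^2=\frac{|K_iy_0|^2}{2pq}+|y_1|^2+|y_2|^2 .
\]
The Cauchy--Schwarz inequality gives $|z|\le(2pq+p^2+q^2)^{1/2}R=(p+q)R$. Therefore
\[
|z|\big(L_1|y_1|+L_2|y_2|\big)\le\bar kR^2\le\tfrac12|K_iy_0|^2+\bar k\big(|y_1|^2+|y_2|^2\big).
\]
Also $\frac q2(N_1|y_1|+N_2|y_2|)^2\le qN_1^2|y_1|^2+qN_2^2|y_2|^2$. Subtracting these two bounds from $Q$ proves \eqref{gap}, with $\gamma$ the least of $\frac12\lambda_{\min}(K_i)^2$ and the two differences between the left and right sides of \eqref{gain}. \hfill$\square$

\end{document}
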